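# Near-Optimal Stochastic Optimization of LogSumExp by Soft Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective $\log\mathbb E\,e^{L(X,\theta)}$ with convex losses is hard to minimize from samples, because its gradient multiplies two possibly heavy-tailed factors: an exponential weight and a subgradient. When each factor has only a second moment, the known error bound after $N$ oracle calls is of order $N^{-1/4}$. Under the same assumptions we obtain the order $\sqrt{(d/N)\log(1+\sqrt N/d)}$ in dimension $d$. This is of smaller order whenever $d=o(\sqrt N)$, and in fixed dimension it reduces the oracle complexity from $\varepsilon^{-4}$ to $\varepsilon^{-2}\log(1/\varepsilon)$. A lower bound of order $\min\{\sqrt{d/N},N^{-1/4}\}$ shows that at most a logarithmic factor remains. Our main theorem holds with high probability and needs a second moment of the weights only near the optimum. It also gives the exact dimension-free minimax rates under higher moments of the subgradients and under polynomial spectral decay.

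## 1. Introduction

Distributionally robust optimization (DRO) with a Kullback–Leibler penalty and entropic risk minimization both lead to the problem

$$
F^\star=\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\log\int e^{L(x,\theta)}\,d\mu(x).\tag{1}
$$

Here $\Theta\subset\mathbb R^d$ is compact and convex, and each $L(x,\cdot)$ is convex. An oracle call at $\theta\in\Theta$ draws a fresh $X\sim\mu$ and returns $L(X,\theta)$ and a subgradient $g(X,\theta)$. The dispersion of the exponential weights is measured by

$$
\varkappa(\theta)=\mathbb E\,e^{2(L(X,\theta)-F(\theta))},\qquad \hat\varkappa=\sup_{\theta\in\Theta}\varkappa(\theta).
$$

Gladin, Kroshnin, Zhu and Dvurechensky (2026, Theorem 2.9) assume that $\hat\varkappa<\infty$, that $\mathbb E\|g(X,\theta)\|^2\le M^2$ on $\Theta$, that $\underline F\le F^\star\le U$, and that a minimizer lies within distance $D$ of the starting point. For the stochastic subgradient method on a SoftPlus approximation with parameter $\rho<1/(2\hat\varkappa)$, they prove

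$$
\mathbb E[F(\bar\theta_N)-F^\star]\le\frac{R\sqrt{M^2+1}}{\rho\sqrt N}+2\rho\hat\varkappa,\qquad R^2=D^2+(U-\underline F+2\rho\hat\varkappa)^2.\tag{2}
$$

For every $\rho$, the right-hand side exceeds $\sqrt{\hat\varkappa DM}\,N^{-1/4}$. Under the same assumptions, and for $N$ above a threshold stated in Corollary 2.7, we prove

$$
\mathbb E[F(\hat\theta)-F^\star]\le C\sqrt{\frac{\hat\varkappa\,d}{N}\,\log\Big(1+\frac{DM\sqrt N}{d}\Big)}.\tag{3}
$$

Since $\log(1+x)\le x$, this bound is at most a constant times (2) in every dimension.

The difficulty is that the gradient estimate $e^{L-F}g$ can have infinite variance. Convexity, however, bounds its inner product with $\theta-\theta^\star$ from below by a difference of exponentiated losses. We design a center-of-gravity method for which this one-sided control suffices.

**Related works.** Levy et al. (2020) analyze mini-batch methods for DRO with bounded Lipschitz losses. Wei et al. (2026) obtain an $N^{-1/2}$ rate for bounded losses by a mirror step on the normalizer, and Tyurin et al. (2026) report further complexity bounds for bounded losses. The closest improvement of (2) is due to Iashchinskaia and Gladin (2026). They prove an $N^{-1/2}$ rate, with a constant linear in $\hat\varkappa$, when the losses, their gradients and their Hessians are uniformly bounded. The last three works also treat sums of several log-partition terms, which we do not. None of these rates applies under the assumptions of (2), and Theorem 2.8 shows that no dimension-free $N^{-1/2}$ rate can.

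Our method descends from the center-of-gravity method, whose analysis rests on the inequality of Grünbaum (1960). Its nearest predecessor is the algorithm of Paes Leme, Podimata and Schneider (2022), which queries the mean of a log-concave density and multiplies the density by an affine function. That update needs bounded subgradients, and its regret grows linearly with their bound. We replace the affine factor by one that works at every scale.

Several other devices are borrowed. Comparison with a Gaussian measure follows Kakade and Ng (2004). Constraining only the mean of the density follows van der Hoeven, van Erven and Kotłowski (2018). Logarithmic truncation as a source of exponential deviation bounds is due to Catoni (2012). The lower bound combines Assouad's hypercube argument with a rare event of large loss, a device also used by Levy et al. (2020).

**Contributions.**

1. We introduce a soft cut with a log-determinant regret bound that holds for arbitrary vectors (Proposition 2.3).
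2. We prove a high-probability bound for (1) that needs $\varkappa(\theta)$ to be bounded only on $\{F\le F^\star+1\}$ (Theorem 2.6). It implies (3).
3. We prove lower bounds for all algorithms (Theorem 2.8). They match (3) up to a constant when $d\ge DM\sqrt N$, and up to the square root of a logarithm otherwise.
4. We determine the dimension-free minimax rate for subgradients with $q\in[2,\infty]$ moments. It equals $\sqrt\varkappa\,(D^2M^2/N)^{q/(2q+4)}$, which connects the exponents $1/4$ and $1/2$ (Corollary 2.9).

**Notation.** We write $\Delta(\theta)=F(\theta)-F^\star$ and $\bar\Delta(\theta)=\min\{\Delta(\theta),1/2\}$. The norm is Euclidean, and $\|g\|_{L^q}=(\mathbb E\|g\|^q)^{1/q}$. Expressions involving $q=\infty$ are understood as limits. The letters $C,C_0,C_1$ denote absolute constants, which we have not optimized.

## 2. Soft Cuts for the Log-Partition Function

This section describes the update and then states the guarantees. All proofs are in Appendix A.

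A classical cut multiplies a density by the indicator of a half-space, so a single misleading sample can remove the minimizer. We use a positive multiplier instead.

**Definition 2.1 (Soft cut).** Let

$$
\psi(y)=\begin{cases}e^y,&y\le0,\\[1mm] \dfrac{1+3y}{1+2y},&y>0,\end{cases}\qquad\chi=\log\psi .
$$

For $y>0$ we have $\chi'(y)=1/((1+2y)(1+3y))$ and $-5\le\chi''(y)<0$. Thus $\chi$ is concave, $0<\chi'\le1$, and $\chi'$ is $5$-Lipschitz. The key property is that a soft cut through the mean never adds mass, however steep it is.

**Lemma 2.2.** *If a real random variable $Y$ has a log-concave density and mean zero, then $\mathbb E\psi(Y)\le1$.*

Fix $\theta_1\in\Theta$ and $s>0$, and let $p_1$ be the density of $\mathcal N(\theta_1,sI)$ on $\mathbb R^d$. Given a density $p_t$ with mean $\theta_t$ and a vector $a_t$, define probability densities

$$
\tilde p_t(\theta)\propto p_t(\theta)\,\psi(\langle a_t,\theta_t-\theta\rangle),\qquad p_{t+1}(\theta)\propto\tilde p_t(\theta)\,e^{\langle b_t,\theta\rangle},\tag{4}
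$$

where $b_t$ minimizes the convex function

$$
\Lambda_t(b)=\log\int e^{\langle b,\theta\rangle}\tilde p_t(\theta)\,d\theta-\min_{z\in\Theta}\langle b,z\rangle .
$$

The second step in (4) moves the mean back into $\Theta$.

**Proposition 2.3.** *The update (4) is well defined, and $\theta_t\in\Theta$ for all $t$. For any vectors $a_1,\dots,a_n$ and any $z\in\Theta$,*

$$
\sum_{t=1}^n\chi(\langle a_t,\theta_t-z\rangle)\le\frac{\|z-\theta_1\|^2}{2s}+\frac12\log\det\Big(I+5s\sum_{t=1}^na_ta_t^\top\Big).
$$

### 2.1. The Case of Stochastic Losses

**Assumption 2.4.** The maps $L$ and $g$ are jointly measurable, and $L(x,z)\ge L(x,\theta)+\langle g(x,\theta),z-\theta\rangle$ for all $x$ and all $\theta,z\in\Theta$. The function $F$ is finite on $\Theta$ and has a minimizer $\theta^\star$. Numbers $D>0$, $\underline F$, $U$ and $\varkappa_\star$ are known such that $\|\theta^\star-\theta_1\|\le D$, $\underline F\le F^\star\le U$, and

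$$
\varkappa(\theta)\le\varkappa_\star\quad\text{whenever }\Delta(\theta)\le1 .
$$

The subgradients enter the bound through a single number, which acts as an effective dimension.

**Definition 2.5.** A number $K>0$ is *admissible* for the budget $N$ if at least one of the following holds.

- **(a)** For some $q\in[2,\infty]$, $\sup_\theta\|g(X,\theta)\|_{L^q}\le M$ and $K\ge(DM)^{2q/(q+2)}N^{2/(q+2)}$.
- **(b)** $\sup_\theta\|g(X,\theta)\|_{L^2}\le M$ and $K\ge2d\log(1+DM\sqrt N/d)$.
- **(c)** $\mathbb E\,g(X,\theta)g(X,\theta)^\top\preceq\Sigma$ for all $\theta$, and $K\ge\log\det(I+ND^2\Sigma/K)$.

Any number larger than an admissible one is admissible.

A *pass* with parameters $(\alpha,\rho,n,K)$ starts from $p_1$ with $s=D^2/(60K)$ and performs $n$ updates (4). Step $t$ makes one oracle call at $\theta_t$ and sets

$$
u_t=\rho e^{L(X_t,\theta_t)-\alpha},\qquad\sigma_t=\frac{u_t}{1+u_t},\qquad a_t=\sigma_t\,g(X_t,\theta_t).
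$$

Thus $a_t$ is a subgradient of the SoftPlus loss $\log(1+\rho e^{L-\alpha})$ of Gladin et al. (2026). The pass returns its iterates and the statistic

$$
\hat Z=\frac1{n\rho}\sum_{t=1}^n\zeta(u_t),\qquad\zeta(u)=\chi\Big(\frac u{1+u}\Big)-\frac1{24}\Big(\frac u{1+u}\Big)^2,\tag{5}
$$

which serves as a truncated estimate of $e^{F^\star-\alpha}$.

Given $N$, $K$ and $\delta\in(0,1)$, put

$$
\ell=\log\frac9\delta,\quad J=\lceil\log_2(2+20(U-\underline F))\rceil,\quad\varepsilon=\sqrt{\frac{\varkappa_\star K}N},\quad c=10^{-4},\quad\rho_0=\frac c{\varkappa_\star}.
$$

The *soft-cut method* has three stages.

1. **Locate the optimal value.** Let $K'=K+\log J$ and start from the interval $[\underline F,U]$. Repeat the following $J$ times. Run a pass with parameters $(\alpha,\rho_0,\lceil K'/(c\rho_0)\rceil,K')$, where $\alpha$ is the midpoint of the interval. Keep the lower half if $\hat Z\le1$, and the upper half otherwise. Let $\hat\alpha$ be the midpoint of the final interval.
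2. **Optimize.** Run a pass with parameters $(\hat\alpha,\varepsilon/\varkappa_\star,\lceil N/2\rceil,K)$.
3. **Screen and average.** Draw $m=\lceil\ell/\varepsilon\rceil$ iterates $y_1,\dots,y_m$ of stage 2 uniformly with replacement. At each $y_j$ make $\lceil(\ell+\log m)/(c\rho_0)\rceil$ oracle calls, and compute from them the statistic $\hat Z_j$ of (5) with $\alpha=\hat\alpha$ and $\rho=\rho_0$. Return the average $\hat\theta$ of those $y_j$ with $\hat Z_j\le1.3$, or $\theta_1$ if there are none.

**Theorem 2.6.** *Let Assumption 2.4 hold, let $K\ge\ell$ be admissible for $N$, and suppose that*

$$
N\ge C_0\,\varkappa_\star\,(JK+J^2+\ell^3).\tag{6}
$$

*Then the soft-cut method makes at most $N$ oracle calls, and with probability at least $1-\delta$,*

$$
F(\hat\theta)-F^\star\le450\sqrt{\frac{\varkappa_\star K}{N}} .
$$

The uncertainty $U-\underline F$ enters only through its logarithm in (6). For $M$-Lipschitz losses, case (a) with $q=\infty$ gives the error $C\sqrt{\varkappa_\star(D^2M^2+\ell)/N}$, with no smoothness and no bound on the losses. Under the assumptions of (2) we obtain the announced bound in expectation.

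**Corollary 2.7.** *Let Assumption 2.4 hold with $\hat\varkappa<\infty$ and $\sup_\theta\mathbb E\|g(X,\theta)\|^2\le M^2$. Put $K_N=d\log(1+DM\sqrt N/d)$. If $DM\sqrt N\ge1$ and*

$$
N\ge C_1\hat\varkappa\big(JK_N+J^2+\log^3(1+DM\sqrt N)\big),
$$

*then the soft-cut method, run on $\Theta\cap\{\|\theta-\theta_1\|\le D\}$ with $\varkappa_\star=\hat\varkappa$, $K=6K_N$ and $\delta=1/(2+2DM\sqrt N)$, satisfies (3).*

The displayed threshold holds in every dimension once $N\ge C\hat\varkappa^2J^2(1+D^2M^2)$. For comparison, the bound (2) is below one only if $N>64\hat\varkappa^2R^2(M^2+1)$.

### 2.2. Lower Bounds

The next result applies even to algorithms that see the whole function $L(X,\cdot)$ for each of their $N$ samples.

**Theorem 2.8.** *Let $\varkappa\ge2$ and $D>0$. The families below consist of problems with affine losses that satisfy Assumption 2.4 with $\hat\varkappa\le\varkappa$ and $\underline F=U$.*

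*(i) For each integer $1\le k\le\min\{d,N/\varkappa\}$ there is a family with*

$$
\|g\|_{L^q}\le\Big(\frac kN\Big)^{1/q}\frac{\sqrt k}D\quad(2\le q\le\infty),\qquad\mathbb E\,gg^\top\preceq\frac k{ND^2}\operatorname{diag}(I_k,0),
$$

*such that every algorithm using $N$ samples has, on some member, $\Delta(\hat\theta)\ge\frac1{160}\sqrt{\varkappa k/N}$ with probability at least $1/7$.*

*(ii) If $h=\log(1/(2\delta))\in(0,N/\varkappa]$, there is a family with $\|g\|\le1/D$ such that every algorithm using $N$ samples has, on some member, $\Delta(\hat\theta)\ge\frac1{20}\sqrt{\varkappa h/N}$ with probability at least $\delta$.*

Taking $k=\lfloor\min\{d,DM\sqrt N\}\rfloor$ shows that, in the setting of Corollary 2.7 with weights bounded by $\hat\varkappa\le\varkappa$, the worst-case expected error is at least a constant times

$$
\min\Big\{\sqrt{\varkappa d/N},\ \sqrt{\varkappa DM}\,N^{-1/4}\Big\}.
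$$

Part (ii) shows that the dependence on $\delta$ coming from $K\ge\ell$ is also necessary.

**Corollary 2.9.** *Fix $\varkappa_\star=\varkappa\ge2$, the width $U-\underline F$, and $D,M$ with $DM\ge1$. For all sufficiently large $N$, the minimax error at confidence $9/10$ under Assumption 2.4 has the following order. The constants are absolute, except that they depend on $\gamma$ in the last row.*

| Subgradients | Dimension | Upper bound | Lower bound |
|---|---|---|---|
| $\lVert g\rVert_{L^2}\le M$ | $d\le DM\sqrt N$ | $\sqrt{\varkappa K_N/N}$ | $\sqrt{\varkappa d/N}$ |
| $\lVert g\rVert_{L^q}\le M$, $2\le q\le\infty$ | unrestricted | $\sqrt\varkappa\,(D^2M^2/N)^{q/(2q+4)}$ | the same |
| $\mathbb E\,gg^\top\preceq\operatorname{diag}(j^{-\gamma})_{j\le d}$, $\gamma>1$ | unrestricted | $\sqrt\varkappa\,D^{1/(\gamma+1)}N^{-\gamma/(2\gamma+2)}$ | the same |

## 3. Applications

### 3.1. DRO with a KL Penalty

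Let $X=(V,Y)$ consist of a feature vector and a label. Let $L(X,\theta)=\phi(\langle V,\theta\rangle,Y)/\lambda$, where $\phi$ is convex and $1$-Lipschitz in its first argument. Then $\lambda F$ is the robust risk with penalty coefficient $\lambda$.

Condition (c) applies with $\Sigma=\lambda^{-2}\mathbb E\,VV^\top$. Under Assumption 2.4 and (6), the excess robust risk is therefore at most $450\lambda\sqrt{\varkappa_\star K/N}$ with probability at least $1-\delta$. The features may be unbounded, and $K$ is determined by the spectrum of their second-moment matrix.

### 3.2. Entropic Risk with Gaussian Returns

Let $L(X,\theta)=\langle X,\theta\rangle$ with $X\sim\mathcal N(\bar x,S)$, and write $\|\theta\|_S^2=\theta^\top S\theta$. Then

$$
F(\theta)=\langle\bar x,\theta\rangle+\tfrac12\|\theta\|_S^2,\qquad\varkappa(\theta)=\exp\|\theta\|_S^2 .
$$

Since $\Delta(\theta)\ge\frac12\|\theta-\theta^\star\|_S^2$, any $\varkappa_\star\ge\exp\big((\|\theta^\star\|_S+\sqrt2)^2\big)$ is valid. In contrast, $\hat\varkappa=\exp\max_\Theta\|\theta\|_S^2$ grows exponentially with the squared radius of $\Theta$. The local moment condition can thus save an exponential factor, in addition to the gain in $N$.

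## 4. Conclusion

Under second moments of the weights and of the subgradients, the rate $N^{-1/4}$ is optimal only when the dimension is at least of order $DM\sqrt N$. Below that threshold, soft cuts attain $\sqrt{d/N}$ up to the square root of a logarithm.

Three limitations remain. We do not know whether the logarithm in (3) can be removed. The guarantee starts only at the threshold (6), whose constant is large. Finally, we count oracle calls only. Each update requires the mean and a tilt of an explicit log-concave density, which costs much more than a subgradient step, and we have not analyzed an approximate implementation.

## Appendix A. Proofs for Section 2

We use two published facts.

- One-dimensional marginals of a log-concave density, and their distribution functions, are log-concave (Prékopa, 1973).
- A real random variable $Y$ with a log-concave density satisfies $\mathbb P(Y\le\mathbb EY)\ge1/e$ (Lovász and Vempala, 2007, Lemma 5.4).

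We also use the following consequence of Markov's inequality, in which $\mathbb E_t$ denotes expectation conditional on the history before step $t$. If $Y_t$ is adapted, $c_t$ is predictable and $\mathbb E_te^{Y_t}\le e^{c_t}$, then

$$
\mathbb P\Big(\sum_{t\le n}Y_t\le\sum_{t\le n}c_t+h\Big)\ge1-e^{-h}\qquad(h>0).\tag{7}
$$

### A.1. Soft Cuts

**Proof of Lemma 2.2.** Let $a=\mathbb EY_+=\mathbb EY_->0$ and $\beta=\mathbb P(Y\le0)\ge1/e$. On $[0,\infty)$ the function $\psi(y)-1=y/(1+2y)$ is concave. Jensen's inequality, conditionally on $Y>0$, gives

$$
\mathbb E[(\psi(Y)-1)\mathbf 1_{Y>0}]\le\frac a{1+2a/(1-\beta)}.\tag{8}
$$

For $y\ge0$ put $T(y)=\mathbb P(Y\le-y)$ and $T_0(y)=\beta e^{-\beta y/a}$. Both functions equal $\beta$ at zero and have integral $a$. The function $\log(T/T_0)$ is concave and vanishes at zero. Hence there is $y_0\in[0,\infty]$ such that $T\ge T_0$ before $y_0$ and $T\le T_0$ after it. It follows that $\int_0^\infty(e^{-y}-e^{-y_0})(T-T_0)\,dy\ge0$, and so

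$$
\mathbb E[(1-\psi(Y))\mathbf 1_{Y\le0}]=\int_0^\infty e^{-y}T(y)\,dy\ge\int_0^\infty e^{-y}T_0(y)\,dy=\frac a{1+a/\beta}.\tag{9}
$$

Since $\beta\ge1/3$, we have $2/(1-\beta)\ge1/\beta$. The right side of (8) is therefore at most the right side of (9). ∎

**Proof of Proposition 2.3.** By induction, $p_t$ and $\tilde p_t$ are positive, continuous and log-concave, and each is bounded by a multiple of a Gaussian density. Thus $\Lambda_t$ is finite and strictly convex.

Suppose that $\Theta$ lies in the ball of radius $R_0$ about the origin. The half-spaces $\{\langle v,\theta\rangle\ge R_0+1\}$ with $\|v\|=1$ have $\tilde p_t$-mass at least some $\eta>0$. Hence $\Lambda_t(b)\ge\|b\|+\log\eta$, and the minimizer $b_t$ exists and is unique. At $b_t$, the first term of $\Lambda_t$ has gradient $\theta_{t+1}$, and the subdifferential of $b\mapsto-\min_{z\in\Theta}\langle b,z\rangle$ lies in $-\Theta$. The optimality condition gives $\theta_{t+1}\in\Theta$.

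By Lemma 2.2, $\int p_t(\theta)\psi(\langle a_t,\theta_t-\theta\rangle)\,d\theta\le1$; the case $a_t=0$ is trivial. Also $\Lambda_t(b_t)\le\Lambda_t(0)=0$, so the logarithm of the normalizer in the second step of (4) is at most $\langle b_t,z\rangle$. Therefore

$$
\log\frac{p_{t+1}(\theta)}{p_t(\theta)}\ge\chi(\langle a_t,\theta_t-\theta\rangle)+\langle b_t,\theta-z\rangle.\tag{10}
$$

Let $P=s^{-1}I+5\sum_ta_ta_t^\top$ and $Q=\mathcal N(z,P^{-1})$. Integrate (10) against $Q$, use that $\chi'$ is $5$-Lipschitz, and sum over $t$:

$$
\sum_t\chi(\langle a_t,\theta_t-z\rangle)-\frac52\sum_ta_t^\top P^{-1}a_t\le\mathbb E_Q\log\frac{p_{n+1}}{p_1}\le D_{KL}(Q,p_1).
$$

The divergence between the two Gaussians is

$$
D_{KL}(Q,p_1)=\frac{\|z-\theta_1\|^2}{2s}+\frac12\big(s^{-1}\operatorname{tr}P^{-1}-d+\log\det(sP)\big).
$$

The claim follows because $s^{-1}\operatorname{tr}P^{-1}+5\sum_ta_t^\top P^{-1}a_t=\operatorname{tr}(P^{-1}P)=d$. ∎

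### A.2. Analysis of One Pass

Assumption 2.4 is in force throughout this subsection.

**Lemma A.1.** *The function $\zeta$ is nondecreasing on $[0,\infty)$, and*

$$
0\le\zeta(u)\le\log(1+u),\qquad e^{-\zeta(u)}\le1-u+5u^2 .
$$

*Proof.* Let $\sigma=u/(1+u)\in[0,1)$. The derivative of $\chi(\sigma)-\sigma^2/24$ in $\sigma$ is at least $\chi'(1)-1/12=0$. So $\zeta$ is nondecreasing and nonnegative. The upper bound follows from $\psi(\sigma)\le1+\sigma\le1+u$.

Next, $\chi(\sigma)\ge\sigma-\frac52\sigma^2$ and $u-u^2\le\sigma\le u$ give $\zeta(u)\ge u-4u^2$. Finally, $e^{-\zeta}\le1-\zeta+\zeta^2/2$ and $\zeta\le u$. ∎

The next lemma replaces a global bound on $\varkappa(\theta)$.

**Lemma A.2.** *For every $\theta\in\Theta$ there is a function $w_\theta\ge0$ with $\mathbb Ew_\theta(X)=1$, $\mathbb Ew_\theta(X)^2\le3\varkappa_\star$, and*

$$
e^{L(x,\theta)-F^\star}\ge(1+\bar\Delta(\theta))\,w_\theta(x)\quad\text{for all }x.
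$$

*Proof.* If $\Delta(\theta)\le1$, take $w_\theta=e^{L(\cdot,\theta)-F(\theta)}$.

Suppose that $\Delta(\theta)>1$. On the segment $[\theta^\star,\theta]$ each $L(x,\cdot)$ is convex and has subgradients at the endpoints, so it is continuous. Every point $y$ of the segment satisfies

$$
e^{L(x,y)}\le e^{L(x,\theta)}+e^{L(x,\theta^\star)}.
$$

By dominated convergence $F$ is continuous on the segment, and we may choose $y$ with $\Delta(y)=1$. Put

$$
W=\big(e^{L(\cdot,y)-F^\star}-e^{L(\cdot,\theta^\star)-F^\star}\big)_+\le e^{L(\cdot,\theta)-F^\star}.
$$

Then $\mathbb EW\ge e-1>3/2$ and $\mathbb EW^2\le e^2\varkappa_\star$. Since $e^2/(e-1)^2<3$, the function $w_\theta=W/\mathbb EW$ has the required properties. ∎

**Lemma A.3.** *Fix $\alpha\in\mathbb R$ and $\rho,h>0$. Each of the following holds with probability at least $1-e^{-h}$.*

*(i) For a fixed $\theta\in\Theta$,*

$$
\sum_{t\le n}\log\big(1+\rho e^{L(X_t,\theta)-\alpha}\big)\le n\rho e^{F(\theta)-\alpha}+h .
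$$

*(ii) For a predictable sequence $\theta_t\in\Theta$ and a fixed $0<r\le\rho e^{F^\star-\alpha}$,*

$$
\sum_{t\le n}\zeta\big(\rho e^{L(X_t,\theta_t)-\alpha}\big)\ge nr+r\sum_{t\le n}\bar\Delta(\theta_t)-34n\varkappa_\star r^2-h .
$$

*Proof.* Part (i) follows from (7) and $1+x\le e^x$.

For (ii), Lemma A.2 shows that the argument $u_t$ of $\zeta$ is at least $r(1+\bar\Delta(\theta_t))w_{\theta_t}(X_t)$. By Lemma A.1,

$$
\mathbb E_te^{-\zeta(u_t)}\le1-r(1+\bar\Delta(\theta_t))+5\cdot\tfrac94\cdot3\varkappa_\star r^2 .
$$

Apply (7) with $Y_t=-\zeta(u_t)$. ∎

**Lemma A.4.** *Let $K$ be admissible for $N$, and consider a pass with $n\le N$. With probability at least $1-e^{-h}$,*

$$
\log\det\Big(I+5s\sum_{t\le n}a_ta_t^\top\Big)\le\frac1{12}\sum_{t\le n}\sigma_t^2+2K+h .
$$

*Proof.* Let $v_t=Dg(X_t,\theta_t)/\sqrt K$, so that $5s\,a_ta_t^\top=\sigma_t^2v_tv_t^\top/12$. For any vectors $x_t\in\mathbb R^d$, the determinant $\det(I+\sum_tx_tx_t^\top)$ is the sum of the principal minors of their Gram matrix. Minors of order greater than $d$ vanish, so Hadamard's inequality gives

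$$
\det\Big(I+\sum_tx_tx_t^\top\Big)\le\sum_{\substack{A\subset\{1,\dots,n\}\\|A|\le d}}\ \prod_{t\in A}\|x_t\|^2\le\prod_t(1+\|x_t\|^2).\tag{11}
$$

*Case (a).* Put $\omega_t=\|v_t\|^2\mathbf 1\{\|v_t\|>1\}$. By (11), the log-determinant is at most

$$
\sum_t\log\Big(1+\frac{\sigma_t^2\|v_t\|^2}{12}\Big)\le\frac1{12}\sum_t\sigma_t^2+\sum_t\log(1+\omega_t).
$$

For $q<\infty$, admissibility gives $\mathbb E_t\omega_t\le\mathbb E_t\|v_t\|^q\le(D^2M^2/K)^{q/2}\le K/N$. For $q=\infty$ we have $\omega_t=0$ almost surely. By (7), the last sum is at most $K+h$ with probability at least $1-e^{-h}$.

For the other two cases let $S_t=\sum_{i\le t}v_iv_i^\top$. Since $\sigma_t\le1$, by Markov's inequality it suffices to show that $\mathbb E\det(I+S_n)\le e^{2K}$.

*Case (b).* Let $y=DM\sqrt N$, $x=y^2/K$ and $\tau=d/(d+x)$. By (11) and successive conditioning,

$$
\mathbb E\det(I+S_n)\le\sum_{k=0}^d\frac{x^k}{k!}\le\tau^{-d}e^{\tau x}\le(1+x/d)^{2d}.
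$$

The last step uses $u/(1+u)\le\log(1+u)$ with $u=x/d$. It remains to check that $d\log(1+x/d)\le K$.

- If $y\le d$, then $K\ge2y\log2\ge y$, so $d\log(1+x/d)\le x\le K$.
- If $y>d$, then $K\ge d$, so $d\log(1+x/d)\le d\log(1+y^2/d^2)\le2d\log(1+y/d)\le K$.

*Case (c).* Let $\Sigma'=D^2\Sigma/K$ and $B_t=I+S_{t-1}+(n-t)\Sigma'$. Then

$$
\mathbb E_t\det(B_t+v_tv_t^\top)=\det B_t\,\big(1+\mathbb E_tv_t^\top B_t^{-1}v_t\big)\le\det B_t\,\big(1+\operatorname{tr}(B_t^{-1}\Sigma')\big)\le\det(B_t+\Sigma').
$$

Thus $\det(I+S_t+(n-t)\Sigma')$ is a supermartingale, and $\mathbb E\det(I+S_n)\le\det(I+n\Sigma')\le e^K$. ∎

**Lemma A.5.** *Let $K$ be admissible for $N$, and let $n\le N$ and $0<h\le K$. With probability at least $1-3e^{-h}$, a pass with parameters $(\alpha,\rho,n,K)$ satisfies*

$$
\bar z\Big(1+\frac1n\sum_{t\le n}\bar\Delta(\theta_t)\Big)-34\varkappa_\star\rho\bar z^2-\frac K{n\rho}\ \le\ \hat Z\ \le\ z+\frac{33K}{n\rho},\tag{12}
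$$

*where $z=e^{F^\star-\alpha}$ and $\bar z=\min\{z,2\}$.*

*Proof.* The left inequality is Lemma A.3(ii) with $r=\rho\bar z$.

For the right one, put $u_t^\star=\rho e^{L(X_t,\theta^\star)-\alpha}$. Since $a_t$ is a subgradient at $\theta_t$ of the convex function $\log(1+\rho e^{L(X_t,\cdot)-\alpha})$,

$$
\langle a_t,\theta_t-\theta^\star\rangle\ge\log(1+u_t)-\log(1+u_t^\star)\ge\sigma_t-\log(1+u_t^\star).
$$

The function $\chi$ is increasing and $1$-Lipschitz, so

$$
\chi(\sigma_t)\le\chi(\langle a_t,\theta_t-\theta^\star\rangle)+\log(1+u_t^\star).
$$

Sum over $t$. Bound the first sum on the right by Proposition 2.3 and Lemma A.4, noting that $D^2/(2s)=30K$. Bound the second by Lemma A.3(i). With probability at least $1-2e^{-h}$,

$$
\sum_t\chi(\sigma_t)\le30K+\frac1{24}\sum_t\sigma_t^2+K+\frac h2+n\rho z+h .
$$

By (5), this gives $n\rho\hat Z\le n\rho z+33K$. ∎

### A.3. Upper Bounds

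**Proof of Theorem 2.6.** Condition (6) gives $\varepsilon\le C_0^{-1/2}$. We take $C_0$ large enough that $\varepsilon\le1/4420$.

*Number of calls.* Stage 1 uses at most $C\varkappa_\star(JK+J^2)\le CN/C_0$ calls, and stage 2 uses $\lceil N/2\rceil$. Since $m\le2\ell/\varepsilon$, stage 3 uses at most $C\varkappa_\star\ell(\ell+\log(1/\varepsilon))/\varepsilon$ calls. Dividing by $N=\varkappa_\star K/\varepsilon^2$ and using $K\ge\ell$, we see that its share of the budget is at most

$$
C\Big(\sqrt{\varkappa_\star\ell^3/N}+\varepsilon\log(1/\varepsilon)\Big).
$$

For large $C_0$ the total is therefore at most $N$. In particular, every pass has length at most $N$. Below, each lemma is applied conditionally on the preceding part of the method.

*Stage 1.* Apply Lemma A.5 with $K'$ and $h=\ell+\log J\le K'$. With probability at least $1-3e^{-\ell}$, all $J$ passes satisfy

$$
\min\{z,2\}-137c\le\hat Z\le z+33c .
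$$

Hence $\hat Z\le1$ implies $F^\star\le\alpha+0.02$, and $\hat Z>1$ implies $F^\star\ge\alpha-0.02$. So $F^\star$ stays within $0.02$ of the current interval. The final interval has length at most $0.05$, which gives

$$
|\hat\alpha-F^\star|\le0.05 .
$$

From now on $z=e^{F^\star-\hat\alpha}\in[0.95,1.06]$.

*Stage 2.* Here $\varkappa_\star\rho=\varepsilon$ and $K/(n\rho)\le2\varepsilon$. With probability at least $1-3e^{-\ell}$, the two sides of (12) give

$$
\frac1n\sum_t\bar\Delta(\theta_t)\le34z\varepsilon+\frac{68\varepsilon}z\le110\,\varepsilon .
$$

*Stage 3.* We have $e^x\le1+2x$ on $[0,1/2]$, so $\mathbb Ee^{\bar\Delta(y_j)}\le e^{220\varepsilon}$. By (7), with probability at least $1-e^{-\ell}$,

$$
\sum_{j\le m}\bar\Delta(y_j)\le220m\varepsilon+\ell\le221m\varepsilon.\tag{13}
$$

Apply both parts of Lemma A.3 at each $y_j$ with $h=\ell+\log m$, and recall that $\zeta(u)\le\log(1+u)$. With probability at least $1-2e^{-\ell}$, for all $j$,

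$$
z(1+\bar\Delta(y_j))-34cz^2-c\le\hat Z_j\le ze^{\Delta(y_j)}+c .
$$

If $\Delta(y_j)\ge1/2$, then $\hat Z_j>1.4$ and $y_j$ is discarded. If $\Delta(y_j)\le0.1$, then $\hat Z_j\le e^{0.15}+c<1.2$ and $y_j$ is kept.

By (13), at most $2210m\varepsilon\le m/2$ indices have $\Delta(y_j)>0.1$. So at least $m/2$ points are kept, and each of them has $\Delta=\bar\Delta$. The function $F$ is convex by Hölder's inequality, and therefore

$$
\Delta(\hat\theta)\le\frac2m\sum_{j\le m}\bar\Delta(y_j)\le442\,\varepsilon .
$$

The total failure probability is at most $9e^{-\ell}=\delta$. ∎

**Proof of Corollary 2.7.** Intersecting $\Theta$ with the ball preserves $F^\star$ and Assumption 2.4. Let $w=e^{L(\cdot,\theta)-F(\theta)}$. By the Jensen and Cauchy–Schwarz inequalities,

$$
F^\star-F(\theta)=\log\mathbb E\big[w\,e^{L(X,\theta^\star)-L(X,\theta)}\big]\ge\mathbb E\big[w\,\langle g(X,\theta),\theta^\star-\theta\rangle\big]\ge-\sqrt{\hat\varkappa}\,M\|\theta-\theta^\star\| .
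$$

So $\Delta\le2DM\sqrt{\hat\varkappa}$ on the restricted domain.

Let $y=DM\sqrt N\ge1$. Then $\ell=\log(18(1+y))\le6\log(1+y)\le6K_N=K$, and $K$ is admissible by (b). For large $C_1$, condition (6) holds. Theorem 2.6 gives

$$
\mathbb E\Delta(\hat\theta)\le450\sqrt{6\hat\varkappa K_N/N}+2\delta DM\sqrt{\hat\varkappa}\le450\sqrt{6\hat\varkappa K_N/N}+\sqrt{\hat\varkappa/N}.
$$

Since $K_N\ge\log2$, this proves (3). ∎

### A.4. Lower Bounds

**Proof of Theorem 2.8.** Take an integer $k\le d$ and a number $0<p\le1/(2\varkappa)$, and put $A=\sqrt{\varkappa/(40p)}$. Let

$$
\Theta=[-D/\sqrt k,\,D/\sqrt k]^k\times\{0\}^{d-k},
$$

with the origin as starting point. Write $\theta^{(j)}$ for the $j$-th coordinate of $\theta$. The sample space consists of a symbol $0$ and the pairs $(j,b)$ with $j\le k$ and $b=\pm1$. The losses are

$$
L(0,\theta)=0,\qquad L((j,b),\theta)=\log A+b\sqrt k\,\theta^{(j)}/D .
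$$

For $\xi\in\{\pm1\}^k$, let $\mu_\xi$ give mass $1-p$ to $0$ and mass $p/k$ to each $(j,\xi_j)$. Then

$$
Z(\theta):=e^{F(\theta)}=1-p+\frac{pA}k\sum_{j\le k}\exp\big(\xi_j\sqrt k\,\theta^{(j)}/D\big).
$$

The minimum $Z^\star=1-p+pA/e$ does not depend on $\xi$, so we may set $\underline F=U=\log Z^\star$. Since $p\le1/4$ and $\varkappa\ge2$,

$$
\varkappa(\theta)\le\frac{1-p+e^2pA^2}{(1-p)^2}\le\frac43+\frac{16e^2}{9}\cdot\frac\varkappa{40}\le\frac43+\frac\varkappa3\le\varkappa .
$$

Moreover, $\|g\|_{L^q}=p^{1/q}\sqrt k/D$ and $\mathbb E\,gg^\top=(p/D^2)\operatorname{diag}(I_k,0)$.

Let $f$ be the fraction of indices $j\le k$ with $\xi_j\hat\theta^{(j)}\ge0$. We have $pA\le80^{-1/2}$, so $Z\le1.31$ on $\Theta$. Therefore

$$
\Delta(\hat\theta)\ge\frac{Z(\hat\theta)-Z^\star}{Z(\hat\theta)}\ge\frac{1-1/e}{1.31}\,pA\,f\ge\frac f{20}\sqrt{2\varkappa p}.\tag{14}
$$

Now draw $\xi$ uniformly. Conditionally on the samples and on the algorithm's randomness, the sign $\xi_j$ of an index that was never sampled is still uniform. Such an index has $\xi_j\hat\theta^{(j)}\ge0$ with conditional probability at least $1/2$.

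For (i), take $p=k/(2N)$. Each index is never sampled with probability $(1-\frac1{2N})^N\ge1/2$. Thus $\mathbb Ef\ge1/4$, and $f\le1$ gives $\mathbb P(f\ge1/8)\ge1/7$.

For (ii), take $k=1$ and $p=h/(2N)$. Then $\mathbb P(f=1)\ge\frac12(1-p)^N\ge\frac12e^{-2pN}=\delta$.

In both cases some fixed $\xi$ attains at least the averaged probability, and (14) completes the proof. ∎

**Proof of Corollary 2.9.** Take $\delta=1/10$ in Theorem 2.6 and apply Theorem 2.8(i), with the following choices.

- *First row.* Use $K=\max\{2K_N,\ell\}$ and $k=d$. The condition $d\le DM\sqrt N$ gives $\|g\|_{L^2}\le M$ in the hard family.
- *Second row.* Let $K_q=(DM)^{2q/(q+2)}N^{2/(q+2)}\ge1$. Use $K=\max\{K_q,\ell\}$ and $k=\lfloor K_q\rfloor$. The inequality $k\le K_q$ is equivalent to $(k/N)^{1/q}\sqrt k/D\le M$.
- *Third row.* With $\Sigma=\operatorname{diag}(j^{-\gamma})$ we have $\log\det(I+x\Sigma)\le\int_0^\infty\log(1+xt^{-\gamma})\,dt=c_\gamma x^{1/\gamma}$, where $c_\gamma<\infty$. Hence $K=c_\gamma^{\gamma/(\gamma+1)}(ND^2)^{1/(\gamma+1)}$ is admissible by (c). Use $k=\lfloor(ND^2)^{1/(\gamma+1)}\rfloor$, for which $k/(ND^2)\le k^{-\gamma}$.

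In each row $K$ and $k$ are $O(\sqrt N)$ uniformly in $d$. So for large $N$ the conditions (6), $K\ge\ell$ and $1\le k\le N/\varkappa$ all hold, and the two theorems give the stated bounds. ∎
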